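# SHARP RIGIDITY CONDITIONS FOR JOINTLY RELAXED COCOERCIVE OPERATORS IN SYSTEMS OF VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In work on systems of variational inequalities, both Lipschitz continuity and relaxed $(\gamma,r)$-cocoercivity "in the first variable" have been imposed with unrelated second arguments. Benhadid corrected the Lipschitz condition. We ask whether the uncorrected cocoercivity condition also eliminates the second variable. Let $K$ be a closed convex subset of a Hilbert space $H$, with more than one point. Consider operators $K\times K\to H$ that are $\mu$-Lipschitzian in the first variable and Lipschitzian in the second, in the corrected sense. For consistent constants, the second variable is always eliminated if and only if $K$ lies in no closed hyperplane and either $\dim H<\infty$ or $r-\gamma\mu^2>-\mu$. This is the limiting case of an estimate with an exact constant. We also study what happens under weaker continuity in the second variable.

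2020 *Mathematics Subject Classification*: Primary 47J20; Secondary 47H05, 46G05.

*Key words and phrases*: system of variational inequalities, relaxed cocoercive mapping, separately Lipschitzian mapping, projection algorithm, Hilbert space.

## 1. Introduction

Systems of variational inequalities describe equilibria in which each unknown enters the problem solved by the other. Their operators therefore have two arguments, and a convergence theory for such systems needs hypotheses under which both arguments can matter.

Throughout, $H$ is a real Hilbert space and $K\subset H$ is a closed convex set with more than one point. Given $T_1,T_2:K\times K\to H$ and $\rho,\eta>0$, one seeks $(x^*,y^*)\in K\times K$ with

$$
\begin{cases}
\langle \rho T_1(y^*,x^*)+x^*-y^*,\,z-x^*\rangle\ge0, & \forall z\in K,\\
\langle \eta T_2(x^*,y^*)+y^*-x^*,\,z-y^*\rangle\ge0, & \forall z\in K.
\end{cases}\tag{1.1}
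$$

Verma [11] and Chang, Lee and Chan [5] treated the case $T_1=T_2$. Noor and Noor [10] considered a version with two further mappings. The hypotheses in this line of work, as formulated for instance in [5], are that for all $x,y,u,v$,

$$\|T(x,u)-T(y,v)\|\le\mu\|x-y\|,\tag{1.2}$$

$$\langle T(x,u)-T(y,v),x-y\rangle\ge-\gamma\|T(x,u)-T(y,v)\|^2+r\|x-y\|^2.\tag{1.3}$$

Taking $x=y$ in (1.2) shows that $T$ ignores its second variable. Benhadid drew attention to the misuse of this definition in [2]. In [3] he proved a convergence theorem with a separate Lipschitz condition in each variable.

This leaves a question about the other hypothesis: *once (1.2) has been corrected, can an operator satisfying (1.3) depend on its second variable?*

Taking $x=y$ in (1.3) gives no information. For $\gamma=0$, the argument going back to Minty [8] lets $y$ tend to $x$ along a segment and yields $T(x,u)-T(x,v)\perp K-K$. For $\gamma>0$ that argument fails: if $T(x,u)\ne T(x,v)$, then (1.3) holds automatically for $y$ near $x$. One needs test points at a definite distance and in a definite direction, and a set without interior may not contain them.

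We answer the question for every $K$ and all consistent constants (Theorem 3.2 and Corollary 3.3). We then determine the sets on which (1.3) lets one drop the smallness assumption that [3] places on the second Lipschitz constant (Corollary 3.4). Theorems 3.6 and 3.7 concern weaker continuity in the second variable. For example, if $|r-\gamma\mu^2|<\mu$, then on the set $\{0\le x\le1\}\subset L^2(0,1)$ Lipschitz dependence on the second variable is impossible, whereas Hölder dependence of every exponent below $1$ occurs.

For $K=H$ the qualitative question concerns maximality of an operator. In that case it is close to the Minty-type theory of comonotone and semimonotone operators in [1, 6]. The completion of the square and the continuation argument in Section 2 are standard. To our knowledge, the classification over all convex sets, the exact constant and the results on the modulus of continuity are new.

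## 2. Preliminaries

Fix $\gamma,r,\mu>0$. We write $P_K$ for the projection onto $K$ and $B(x,\delta)$ for an open ball. We call $K$ *total* if it lies in no closed affine hyperplane, that is, if $\operatorname{span}(K-K)$ is dense in $H$.

**Definition 2.1.** A mapping $T:K\times K\to H$ is *$\mu$-Lipschitzian in the first variable*, respectively *$\lambda$-Lipschitzian in the second variable*, if for all $x,y,u,v\in K$,

$$\|T(x,u)-T(y,u)\|\le\mu\|x-y\|,\quad\text{respectively}\quad\|T(x,u)-T(x,v)\|\le\lambda\|u-v\|.$$

It is *univariate* if the second condition holds with $\lambda=0$.

**Definition 2.2.** Let $\nu\ge0$. The mapping $T$ is *jointly relaxed $(\gamma,r)$-cocoercive with defect $\nu$* if for all $x,y,u,v\in K$,

$$\langle T(x,u)-T(y,v),x-y\rangle\ge-\gamma\|T(x,u)-T(y,v)\|^2+r\|x-y\|^2-\nu\|u-v\|^2.\tag{2.1}$$

It is *separately* relaxed $(\gamma,r)$-cocoercive if (2.1) holds whenever $u=v$. We denote by $\mathcal J_\nu(K)$ the class of mappings that satisfy (2.1) and are $\mu$-Lipschitzian in the first variable.

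Thus (1.3) is the case $\nu=0$. Put

$$c=\frac1{2\gamma},\qquad R=\frac{\sqrt{1+4\gamma r}}{2\gamma},\qquad L=\mu+c,\qquad S(x,u)=T(x,u)+cx.$$

Since $R^2=c^2+r/\gamma$, inequality (2.1) is equivalent to

$$\|S(x,u)-S(y,v)\|^2\ge R^2\|x-y\|^2-\frac\nu\gamma\|u-v\|^2.\tag{2.2}$$

For $T\in\mathcal J_\nu(K)$ each $S(\cdot,u)$ is $L$-Lipschitzian, so the class is empty unless $L\ge R$. We therefore always assume that the constants are *consistent*:

$$\mu\ge R-c,\qquad\text{equivalently}\qquad r-\gamma\mu^2\le\mu.$$

The main condition of the paper is

$$\dim H<\infty\qquad\text{or}\qquad r-\gamma\mu^2>-\mu.\tag{2.3}$$

The last inequality is equivalent to $\mu<R+c$.

**Proposition 2.3.** *Assume (2.3). Let $\Omega\subset H$ be open, and let $F:\Omega\to H$ be such that $F-cI$ is $\mu$-Lipschitzian and $\|F(x)-F(y)\|\ge R\|x-y\|$ on $\Omega$. If $\overline B(x,\delta)\subset\Omega$, then*

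$$F(B(x,\delta))\supset B(F(x),R\delta).$$

*In particular, $F$ is onto when $\Omega=H$.*

*Proof.* Let $G:\Omega\to H$ be continuous and open, with $\|G(x)-G(y)\|\ge k\|x-y\|$ for some $k>0$. Let $\overline B(x,\delta)\subset\Omega$. We use two facts.

(a) *We have $G(B(x,\delta))\supset B(G(x),k\delta)$.* Indeed, $G(\overline B(x,\delta))$ is complete, hence closed, and the image of the boundary sphere misses $B(G(x),k\delta)$. So $G(B(x,\delta))$ meets this connected ball in a nonempty set that is both open and relatively closed.

(b) *If $E$ is $\ell$-Lipschitzian with $\ell<k$, then $G+E$ is open.* Indeed, suppose $\|z-G(x)-E(x)\|<(k-\ell)\delta$. By (a), the map $y\mapsto G^{-1}(z-E(y))$ is a contraction of $\overline B(x,\delta)$ into itself. Its fixed point solves $G(y)+E(y)=z$.

By (a), it suffices to show that $F$ is open. In finite dimensions this is Brouwer's theorem on invariance of domain. Otherwise $\mu<R+c$, and for $s\ge0$ the map $F_s=F+sI$ satisfies

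$$\|F_s(x)-F_s(y)\|\ge\max\{R-s,\ s+c-\mu\}\,\|x-y\|\ge k\|x-y\|,\qquad k=\frac{R+c-\mu}2>0.$$

For $s>\mu$, the map $F_s=(s+c)I+(F-cI)$ is open by (b). Decreasing $s$ in steps of at most $k/2$ and applying (b) each time, we find that $F_0=F$ is open. ∎

**Proposition 2.4.** *Assume (2.3), and let $F$ be as in Proposition 2.3 with $\Omega=H$. Suppose that $x,w\in H$ and $\varepsilon\ge0$ satisfy*

$$\|F(y)-F(x)-w\|^2\ge R^2\|y-x\|^2-\varepsilon,\qquad\forall y\in H.$$

*Then $\|w\|^2\le\varepsilon(L^2-R^2)/R^2$.*

*Proof.* For $t>0$, Proposition 2.3 gives $y$ with $F(y)=F(x)+tw$. As $F$ is $L$-Lipschitzian, $\|y-x\|\ge t\|w\|/L$. Hence

$$\Big[\frac{R^2t^2}{L^2}-(t-1)^2\Big]\|w\|^2\le\varepsilon.$$

If $L>R$, take $t=L^2/(L^2-R^2)$, for which the bracket equals $R^2/(L^2-R^2)$. If $L=R$, let $t\to\infty$. ∎

We also need the vector-valued form of Rademacher's theorem.

**Proposition 2.5** ([4, Chapters 5 and 6]). *A Lipschitz map from an open subset of $\mathbb R^N$ into a Hilbert space is differentiable almost everywhere. A Lipschitz curve in a Hilbert space is the integral of its derivative.*

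## 3. Main result

We shall apply our results to the iteration of [3], which for the system (1.1) takes the following form.

**Algorithm 3.1.** Choose $x_0,y_0\in K$ and $\alpha_n\in[0,1]$ with $\sum_n\alpha_n=\infty$, and set

$$
\begin{cases}
x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_K[y_n-\rho T_1(y_n,x_n)],\\
y_{n+1}=(1-\alpha_n)y_n+\alpha_nP_K[x_n-\eta T_2(x_n,y_n)].
\end{cases}
$$

The analysis in [3] needs a bound on the Lipschitz constants in the second variable. The main theorem says exactly which bound joint cocoercivity supplies. Put

$$\Lambda=\Big(\frac\nu\gamma\cdot\frac{L^2-R^2}{R^2}\Big)^{1/2}=2\sqrt{\frac{\nu(\gamma\mu^2+\mu-r)}{1+4\gamma r}}.\tag{3.1}$$

**Theorem 3.2.** *Let $\nu\ge0$.*

(i) *Suppose that $K$ is total and (2.3) holds. If $T\in\mathcal J_\nu(K)$ is Lipschitzian in the second variable with some constant, then it is $\Lambda$-Lipschitzian in that variable. For every such $K$, the constant $\Lambda$ is best possible.*

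(ii) *Suppose that $K$ is not total or (2.3) fails. Then $\mathcal J_0(K)\subset\mathcal J_\nu(K)$ contains mappings whose least Lipschitz constant in the second variable is any prescribed positive number.*

*Proof.* (i) Fix $x_0,u,v\in K$ with $u\ne v$, and fix $0<\varepsilon\le1$. We linearize $T$ at points near $x_0$, using a product measure on a cube as in Mankiewicz [7].

*Step 1: reduction to a separable space.* The mapping $T$ is continuous on $K\times K$. Start with $K_1=\operatorname{conv}\{x_0,u,v\}$ and choose separable closed convex sets $K_1\subset K_2\subset\dots\subset K$ such that

$$T(K_j\times K_j)\subset\overline{\operatorname{span}}\,(K_{j+1}-K_{j+1}).$$

This is possible because $T(K_j\times K_j)$ is separable and $K$ is total. Let $K'$ be the closure of $\bigcup_jK_j$, and let $H'=\overline{\operatorname{span}}\,(K'-K')$. Then $H'$ is separable, $T(K'\times K')\subset H'$, and (2.3) holds for $H'$.

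*Step 2: points of differentiability.* Let $(a_j)_{j\ge1}$ be dense in $K'$. Put

$$h_j=\frac{\varepsilon\,2^{-j}(a_j-x_0)}{1+\|a_j-x_0\|},\qquad x(s)=x_0+\sum_{j\ge1}s_jh_j\quad\text{for }s\in(0,1)^{\mathbb N}.$$

The vectors $h_j$ span a dense subspace of $H'$. Each $x(s)$ is a limit of convex combinations of $x_0$ and the $a_j$, so $x(s)\in K'$. Also $\|x(s)-x_0\|\le\varepsilon$.

Equip $Q=(0,1)\times(0,1)^{\mathbb N}$ with the product of the Lebesgue measures, and define the continuous map

$$G:Q\to H',\qquad G(t,s)=T\big(x(s),\,u+t(v-u)\big).$$

Let $Q_N$ be the Borel set of points at which $G$ is differentiable with respect to $(t,s_1,\dots,s_N)$. With the other coordinates fixed, $G$ is Lipschitzian in these variables. By Proposition 2.5 and Fubini's theorem, each $Q_N$ has full measure. Hence so does $Q_\infty=\bigcap_NQ_N$.

*Step 3: estimate of the derivative.* Fix $(t,s)\in Q_\infty$, and put $w=\partial_tG(t,s)$ and $d_j=\partial_{s_j}G(t,s)$. Let $b=(b_j)$ be a finitely supported real sequence, and let $h=\sum b_jh_j$. The Lipschitz condition in the first variable gives

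$$\Big\|\sum b_jd_j\Big\|\le\mu\|h\|.$$

Thus $Ah_j=d_j$ defines a linear operator, which extends to $A:H'\to H'$ with $\|A\|\le\mu$.

For $\theta\in\{0,1\}$ and small $\tau>0$, apply (2.2) to the two points of $K\times K$ with parameters $(t,s+\tau b)$ and $(t+\tau\theta,s)$. Dividing by $\tau^2$ and letting $\tau\to0$, we get

$$\|(A+cI)h-\theta w\|^2\ge R^2\|h\|^2-\theta\,\frac\nu\gamma\|u-v\|^2.$$

By density this holds for all $h\in H'$. The case $\theta=0$ shows that $F=A+cI$ satisfies the hypotheses of Proposition 2.3 on $H'$. The case $\theta=1$ and Proposition 2.4, with $x=0$, then give

$$\|\partial_tG(t,s)\|\le\Lambda\|u-v\|.\tag{3.2}$$

*Step 4: integration.* By Fubini's theorem, there is $s$ such that (3.2) holds for almost every $t$. Integrating in $t$, and then passing from $x(s)$ to $x_0$, we obtain

$$\|T(x_0,u)-T(x_0,v)\|\le\Lambda\|u-v\|+2\mu\varepsilon.$$

Letting $\varepsilon\to0$ proves the estimate.

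*Step 5: optimality.* Take $T(x,u)=\mu x+\Lambda u$, so that $S(x,u)=Lx+\Lambda u$. With $a=\|x-y\|$ and $b=\|u-v\|$, the left side of (2.2) minus the right side is at least

$$(La-\Lambda b)^2-R^2a^2+\frac\nu\gamma b^2=\Big(\sqrt{L^2-R^2}\,a-\frac LR\sqrt{\frac\nu\gamma}\,b\Big)^2\ge0.$$

So $T\in\mathcal J_\nu(K)$, and its least Lipschitz constant in the second variable is $\Lambda$.

(ii) Let $\lambda>0$. If $K$ is not total, take a unit vector $f\perp K-K$ and a point $u_0\in K$, and put

$$T(x,u)=(R-c)x+\lambda\|u-u_0\|f.$$

If (2.3) fails, then $\dim H=\infty$ and $\mu\ge R+c$. Take linear isometries $V,W:H\to H$ with orthogonal ranges, and put

$$T(x,u)=RVx-cx+\lambda Wu.$$

In both cases $T$ is $\mu$-Lipschitzian in the first variable, and its least constant in the second is $\lambda$. Moreover, $S(x,u)-S(y,v)$ is a sum of two orthogonal vectors, one of which has norm $R\|x-y\|$. Hence (2.2) holds with $\nu=0$. ∎

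Taking $\nu=0$ answers the question of the Introduction.

**Corollary 3.3.** *The following are equivalent:*

(a) *every mapping $T:K\times K\to H$ that satisfies (1.3), is $\mu$-Lipschitzian in the first variable and is Lipschitzian in the second variable is univariate;*

(b) *$K$ is total, and $\dim H<\infty$ or $r-\gamma\mu^2>-\mu$.*

**Special cases.** (1) Every convex set with an interior point is total. So are the positive cone of $L^2(0,1)$, the set $\{0\le x\le1\}\subset L^2(0,1)$ and the Hilbert cube, although their interiors are empty.

(2) The usual convergence condition $r>\gamma\mu^2$ implies (2.3). On a total set, correcting (1.2) while keeping (1.3) and this condition therefore admits no operator beyond the univariate ones.

**Corollary 3.4.** *Let $0<r-\gamma\mu^2<\mu$ and $0<\rho,\eta<2(r-\gamma\mu^2)/\mu^2$. The following are equivalent:*

(a) *for all $T_1,T_2\in\mathcal J_0(K)$ that are Lipschitzian in the second variable, with constants of any size, the system (1.1) has exactly one solution and Algorithm 3.1 converges strongly to it from every starting point;*

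(b) *$K$ is total.*

*Proof.* Assume (b). By Corollary 3.3, $T_1$ and $T_2$ are univariate. For $\sigma\in\{\rho,\eta\}$ we have

$$\|x-y-\sigma(T_ix-T_iy)\|^2\le\big[1-2\sigma(r-\gamma\mu^2)+\sigma^2\mu^2\big]\|x-y\|^2,$$

and the bracket is less than $1$. Therefore

$$(x,y)\mapsto\big(P_K[y-\rho T_1y],\ P_K[x-\eta T_2x]\big)$$

is a contraction of $K\times K$ for the sum norm, with some constant $q<1$. Its unique fixed point is the unique solution of (1.1). Step $n$ of Algorithm 3.1 multiplies the distance to this point by at most $1-(1-q)\alpha_n$, and the product of these factors tends to $0$.

Now assume that $K$ is not total. Choose a unit vector $f\perp K-K$ and a segment $\{z_0+se:0\le s\le\ell\}\subset K$ with $\|e\|=1$ and $\ell>0$. Since $R-c<\mu$, there is $\theta\in(0,\pi/2)$ with

$$R^2-2Rc\cos\theta+c^2\le\mu^2.\tag{3.3}$$

Let $U$ be the rotation that fixes $\{e,f\}^\perp$ and satisfies

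$$Ue=e\cos\theta+f\sin\theta,\qquad Uf=-e\sin\theta+f\cos\theta.$$

Put

$$T(x,u)=RU\big(x-z_0+\phi(u)f\big)-c(x-z_0),\qquad\phi(u)=\frac{R\cos\theta-c}{R\sin\theta}\,\langle u-z_0,e\rangle.$$

By (3.3), $\|RU-cI\|\le\mu$. Moreover,

$$\|S(x,u)-S(y,v)\|^2=R^2\|x-y\|^2+R^2|\phi(u)-\phi(v)|^2.$$

So $T\in\mathcal J_0(K)$, and $T$ is Lipschitzian in the second variable. For $x=z_0+se$, the choice of $\phi$ makes $T(x,x)$ a multiple of $f$. Hence $(x,x)$ solves (1.1) with $T_1=T_2=T$ for every $s\in[0,\ell]$, and (a) fails. ∎

**Remark 3.5.** A positive defect does accommodate the operators of [3]. Suppose that $T$ is separately relaxed $(\gamma,r)$-cocoercive and $\lambda$-Lipschitzian in the second variable. Then

$$R\|x-y\|\le\|S(x,u)-S(y,v)\|+\lambda\|u-v\|.$$

Let $0<r'<r$ and $q=(1+4\gamma r')/(1+4\gamma r)$. Square the inequality and use $(a+b)^2\le a^2/q+b^2/(1-q)$. It follows that $T$ is jointly relaxed $(\gamma,r')$-cocoercive with defect

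$$\nu=\frac{\lambda^2(1+4\gamma r')}{4(r-r')}.$$

We next ask how much regularity in the second variable has to be assumed. On large sets, little or none is needed.

**Theorem 3.6.** *Assume (2.3).*

(i) *Every $T\in\mathcal J_\nu(H)$ is $\Lambda$-Lipschitzian in the second variable. In particular, every $T\in\mathcal J_0(H)$ is univariate.*

(ii) *If $K$ has an interior point, $T\in\mathcal J_0(K)$, and each $T(x,\cdot)$ is continuous, then $T$ is univariate.*

*Proof.* (i) Apply Proposition 2.4 with $F=S(\cdot,u)$, $w=S(x,v)-S(x,u)$ and $\varepsilon=\nu\|u-v\|^2/\gamma$.

(ii) Let $\overline B(x,\delta)\subset\operatorname{int}K$, and suppose that $\|T(x,v)-T(x,u)\|<R\delta$. By Proposition 2.3, $S(x,v)=S(y,u)$ for some $y\in K$. Then (2.2) forces $y=x$, so $T(x,v)=T(x,u)$. Thus $T(x,\cdot)$ is locally constant, hence constant on the connected set $K$. Since $\operatorname{int}K$ is dense in $K$, continuity in the first variable extends this to all $x\in K$. ∎

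The operators of [3, Theorem 3.5] are defined on $H\times H$ and satisfy $r_i>\gamma_i\mu_i^2$. By part (i), that theorem covers operators that depend on both variables only if its cocoercivity hypothesis is read in the separate sense. This is the sense used in its proof.

On thin sets, the Lipschitz condition in the second variable cannot be weakened. Write $m=R-c$ for the least consistent value of $\mu$.

**Theorem 3.7.** *Let $K$ be bounded and total, and fix $\gamma,r>0$.*

(i) *If $\operatorname{span}(K-K)=H$, there is $\mu_0>m$ such that, for $m\le\mu\le\mu_0$, every $T\in\mathcal J_0(K)$ that is continuous in the second variable is univariate.*

(ii) *If $\operatorname{span}(K-K)\ne H$, let $\mu>m$, and let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(\tau)/\tau\to\infty$ as $\tau\to0$. Then there is a continuous nonconstant map $E:K\to H$ such that $T(x,u)=\mu x+E(u)$ belongs to $\mathcal J_0(K)$ and*

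$$\|E(u)-E(v)\|\le\omega(\|u-v\|)\qquad\text{for }u\ne v.$$

*Proof.* The set $K-K$ is convex, symmetric and weakly compact, hence closed.

(i) By Baire's theorem, $K-K\supset\overline B(0,\delta)$ for some $\delta>0$. Let $d=\operatorname{diam}K$. Choose $\mu_0>m$ such that

$$2\kappa d<R\delta,\qquad\text{where }\kappa=\sqrt{(1+2\gamma m)(\mu_0^2-m^2)}.$$

Note that $r=m+\gamma m^2$. For $h=y-x$ and $p=T(y,u)-T(x,u)$, inequality (1.3) gives

$$\|p-mh\|^2\le(1+2\gamma m)\big(\|p\|^2-m^2\|h\|^2\big)\le\kappa^2\|h\|^2.$$

In other words,

$$\|S(y,u)-S(x,u)-R(y-x)\|\le\kappa\|y-x\|.\tag{3.4}$$

Suppose that $w=S(x,v)-S(x,u)$ satisfies $0<\|w\|\le R\delta$. Choose $a,b\in K$ with $a-b=\delta w/\|w\|$, and put

$$t=\frac{\|w\|}{R\delta},\qquad y=x+t(a-x),\qquad z=x+t(b-x).$$

Then $y,z\in K$ and $R(y-z)=w$. Applying (3.4) twice, we get

$$\|S(y,u)-S(z,v)\|\le2\kappa td<tR\delta=R\|y-z\|,$$

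which contradicts (2.2). Hence $T(x,\cdot)$ is locally constant, and so constant.

(ii) We place a screw line in the sense of von Neumann and Schoenberg [9] along directions in which $K$ is very thin.

*Step 1: thin directions.* Put $p(z)=\sup_{h\in K-K}|\langle h,z\rangle|$. This is a continuous seminorm. If $p\ge\delta\|\cdot\|$ for some $\delta>0$, the separation theorem gives $K-K\supset B(0,\delta)$, contrary to the hypothesis. So there are unit vectors $z_k$ with $p(z_k)\to0$.

Since $K$ is total, $z_k\to0$ weakly. The projections of $z_k$ onto any fixed finite-dimensional subspace therefore tend to $0$ in norm. By successive orthonormalization, for any positive numbers $\varepsilon_j$ we can find an orthonormal system $e_1,f_1,e_2,f_2,\dots$ with $p(e_j),p(f_j)\le\varepsilon_j/2$. If $\Pi_j$ is the projection onto $\operatorname{span}\{e_j,f_j\}$, then

$$\|\Pi_jh\|\le\min\{\|h\|,\varepsilon_j\},\qquad\forall h\in K-K.\tag{3.5}$$

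*Step 2: choice of constants.* By the assumptions on $\omega$, we can choose $N_j\ge2^j$, with $N_1/N_2$ irrational, such that

$$\min\{\tau,2/N_j\}\le2^{-j}\omega(\tau)\qquad\text{for }0<\tau\le1.$$

Define

$$\varphi(\tau)=\Big(\sum_{j\ge1}\frac4{N_j^2}\sin^2\frac{N_j\tau}2\Big)^{1/2}.$$

This function is continuous, $\varphi(0)=0$, and $0<\varphi\le\omega$ on $(0,1]$. Each term of the sum, divided by $\tau^2$, tends to $1$ as $\tau\to0$. Hence $\varphi(\tau)/\tau\to\infty$.

Put $\beta=\sqrt{L^2-R^2}$, which is positive because $\mu>m$. Choose $\tau_j\in(0,1]$, and then $\varepsilon_j>0$, such that

$$L\tau\le2^{-j}\beta\varphi(\tau)\ \text{ for }0\le\tau\le\tau_j,\qquad 2L\varepsilon_j\le2^{-j}\min_{[\tau_j,1]}\varphi^2.\tag{3.6}$$

Take the orthonormal system of Step 1 for these $\varepsilon_j$.

*Step 3: the curve.* Put

$$\Gamma(t)=\sum_{j\ge1}\frac{\cos(N_jt)\,e_j+\sin(N_jt)\,f_j}{N_j},\qquad 0\le t\le1.$$

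Let $w=\Gamma(t)-\Gamma(s)$ and $\tau=|t-s|$. Then $\|w\|=\varphi(\tau)$ and $\|\Pi_jw\|\le\tau$. For $h\in K-K$, (3.5) gives

$$2L|\langle h,\Pi_jw\rangle|\le2L\tau\min\{\|h\|,\varepsilon_j\}\le2^{-j}\big(\beta^2\|h\|^2+\varphi(\tau)^2\big).$$

For $\tau\le\tau_j$, the last step uses the first part of (3.6) and $2ab\le a^2+b^2$. For $\tau\ge\tau_j$, it uses the second part of (3.6). Summing over $j$ gives $2L|\langle h,w\rangle|\le\beta^2\|h\|^2+\|w\|^2$, and therefore

$$\|Lh+w\|^2\ge R^2\|h\|^2.\tag{3.7}$$

Fix $u_0\in K$ and set $E(u)=\Gamma(\min\{1,\|u-u_0\|\})$. This map is continuous. It is nonconstant because $\varphi>0$ on $(0,1]$, and it has the required modulus because $\varphi\le\omega$ there. Finally, (3.7) is (2.2) with $\nu=0$ for $T(x,u)=\mu x+E(u)$. ∎

**Remark 3.8.** (1) Part (ii) applies to the Hilbert cube and to $\{0\le x\le1\}\subset L^2(0,1)$. For $|r-\gamma\mu^2|<\mu$, Corollary 3.3 and Theorem 3.7(ii) together show that Lipschitz continuity is the exact borderline on these sets.

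(2) The number $\mu_0$ in part (i) cannot be chosen independently of $K$. Given $\mu>m$, take $\theta\in(0,\pi/2)$ satisfying (3.3). Regard $H=L^2((0,1);\mathbb C)$ as a real Hilbert space, and put

$$C=\{z\in\mathbb C:|\arg z|\le\theta/2\}\cup\{0\},\qquad K=\{x:\|x\|\le1,\ x(\xi)\in C\text{ a.e.}\}.$$

For a large constant $M$, each $z\in\mathbb C$ is the difference of $z+M|z|\in C$ and $M|z|\in C$. Hence $\operatorname{span}(K-K)=H$. Define

$$
T(x,u)(\xi)=\begin{cases}(Re^{i\theta}-c)\,x(\xi),&\xi<\|u\|,\\ (Re^{-i\theta}-c)\,x(\xi),&\xi\ge\|u\|.\end{cases}
$$

This mapping is $\mu$-Lipschitzian in $x$, continuous in $u$, and not univariate. For nonzero $z_1,z_2\in C$ and $\psi=\arg z_1-\arg z_2\in[-\theta,\theta]$,

$$|e^{i\theta}z_1-e^{-i\theta}z_2|^2-|z_1-z_2|^2=4|z_1||z_2|\sin\theta\,\sin(\theta+\psi)\ge0.$$

The left side vanishes if $z_1z_2=0$. Integration gives (2.2) with $\nu=0$, so $T\in\mathcal J_0(K)$. Taking $m<\mu<R+c$, we also see that the interior point in Theorem 3.6(ii) cannot be replaced by the condition $\operatorname{span}(K-K)=H$.

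(3) For merely continuous dependence on the second variable, we do not determine the best $\mu_0$ when $K$ has empty interior and $\operatorname{span}(K-K)=H$. For Lipschitz dependence, which is the setting of [3], Theorem 3.2 covers all cases.
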